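\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}[section]
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Inverse square root with magic constants in $(1+o(1))\log_2 p$ operations -- optimality among codes without division or bitwise logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic number of operations needed to compute $1/\sqrt{x}$, or any fixed non-integer rational power of $x\in[1,4)$, to $p-O(1)$ bits in binary floating-point arithmetic with precision $p$ and $O(\log p)$ exponent bits. A code may use arbitrary magic constants, floating-point and integer additions and multiplications, shifts, reinterpretation of bits, branches and small tables. Division by a variable and bitwise logic are excluded. The answer is $\log_2 p+O(\log\log p)$, asymptotically a quarter of the cost of the classical Newton-Raphson corrections. More generally, $T$ operations of multiplicative depth $D$ give only $O(2^D T^3\log^{16}p)$ correct bits. Hence saving any fixed fraction of the $\log_2p$ multiplications forces the length of the code up to a power of $p$.
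\end{abstract}

\section{Introduction}

Inverse square roots are needed whenever vectors are normalized. On processors where division is slow or absent they are often computed by the following code, known as \textit{InvSqrt}.

\begin{tabbing}
0000000\=122\=5678\=\kill
\>\textit{1.}\> \textbf{float} InvSqrt(\textbf{float} x)\{ \\
\>\textit{2.}\>\> \textbf{float} h = 0.5f*x; \\
\>\textit{3.}\>\> \textbf{int} i = R $-$ (*(\textbf{int}*)\&x $>>$ 1);\\
\>\textit{4.}\>\> \textbf{float} y = *(\textbf{float}*)\&i;\\
\>\textit{5.}\>\> y = y*(1.5f $-$ h*y*y); \quad (repeated as needed)\\
\>\textit{6.}\>\> \textbf{return} y; \}
\end{tabbing}
Lines \textit{3} and \textit{4} obtain about five correct bits from the ``magic constant'' $R$, with no multiplication and no table. Each execution of line \textit{5} roughly doubles the number of correct bits at the price of four operations. Thus $b$ bits cost $4\log_2b+O(1)$ operations.

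Lomont \cite{Lomont} found the best $R$ with the help of a numerical search. Moroz, Walczyk, Hrynchyshyn, Holimath and Cie\'sli\'nski \cite{Moroz} derived it analytically from an exact description of lines \textit{3} and \textit{4}. The coefficients of line \textit{5} were optimized in \cite{WMC}, and Day \cite{Day} treated all rational powers and corrections of any degree. These papers optimize constants within a prescribed form of the code. Here we ask how short the code can be if its form is free. In particular, could further magic constants, placed anywhere in the code, take over the work of the multiplications?

In exact arithmetic a step with $D$ multiplications has order of convergence at most $2^D$ \cite{Kung}. This is a degree argument, and it does not apply directly to shifts and roundings, which split the domain into exponentially many pieces. For square roots computed with the floor function, Mansour, Schieber and Tiwari \cite{MST} proved the lower bound $\Omega(\sqrt{\log b})$. It was raised to $\Omega(\log b)$ in \cite{BMST}, even with division and bitwise logic. Both results allow only the constants $0$ and $1$, so they do not cover magic constants. The distinction matters: with free constants and division of unbounded integers, any function on a finite set of integers can be computed in $O(1)$ steps \cite[Corollary 6]{LZ}.

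We consider all codes built from the operations of \textit{InvSqrt} and several others listed in Section~2, in precision $p$ with $O(\log p)$ exponent bits. Constants are arbitrary and rounding errors may be exploited. Division by a variable and bitwise logic are not available. For $x^{-1/2}$ on $[1,4)$, and for every other fixed non-integer rational power, we prove two results about accuracy $p-O(1)$ bits.
\begin{itemize}
\item The shortest code has
\[
\log_2p+O(\log\log p)
\]
operations (Theorem~\ref{th-main}). So one operation per doubling of accuracy is asymptotically both necessary and sufficient.
\item If the multiplicative depth, or the number of multiplications of two variables, is limited to $D\le\log_2p-O(1)$, then the shortest code has between $(p/2^D)^{1/3}$ and $p/2^D$ operations, up to powers of $\log p$ (Theorem~\ref{th-trade}). So the other operations can replace multiplications, but at a cost exponential in the number replaced.
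\end{itemize}

The main tool is Theorem~\ref{th-rigid}, a substitute for the degree argument that remains valid in the presence of many roundings. It rests on the integrality of a determinant, as does the method of Bombieri and Pila \cite{BP}. In Section~4 we apply it to an auxiliary function of the kind used in transcendence proofs, assembled from $O(\log p)$ runs of the code. Section~5 constructs the matching codes. All results are asymptotic, and we claim no speed-up in single or double precision.

\section{Preliminaries}

Logarithms are to base $2$. We fix an exponent
\[
\alpha=a/k,\qquad \gcd(a,k)=1,\quad k\ge2 .
\]
The inverse square root is the case $a=-1$, $k=2$.

We use a binary format of the IEEE 754 type with precision $p$, rounding to nearest and a single NaN result. A word has $w=p+O(\log p)$ bits, and the normal range contains $[2^{-2p},2^{2p}]$. Constants in estimates depend only on $\alpha$ and on the constant in the bound for $w$. The bits of a positive normal number $x=(1+m_x)2^{e_x}$, $0\le m_x<1$, represent the integer
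\begin{equation}\label{bits}
I_x=2^{p-1}(e_x+m_x+\mathrm{bias}).
\end{equation}
Once the sign and the exponent field are fixed, $x$ and $I_x$ are affine functions of each other. This also holds for negative and subnormal numbers.

A \emph{code} is a finite tree of operations on words, designed for a given $p$. It receives $x$ and returns a floating-point number $y(x)$. It may use any words as constants, and it may read any word as an integer or as a floating-point number, at no cost. Each of the following counts as one operation:
\begin{enumerate}
\item floating-point addition, subtraction, multiplication, fused multiply-add, or conversion to or from an integer;
\item integer addition or subtraction modulo $2^w$, integer multiplication (either half of the product), a shift by a constant or variable amount, or integer division by a constant;
\item a branch with at most $w$ outcomes, chosen by an arbitrary function of $x$.
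\end{enumerate}
The last item covers comparisons, counting leading zeros and reading a table of $w$ words. Larger tables cost several operations. A contiguous bit field can be extracted by two shifts.

The \emph{length} $T\ge1$ of a code is the largest number of operations in a run. A multiplication or fused multiply-add is \emph{nonscalar} if neither factor is a constant. The input and the constants have depth $0$. The depth of a result is the largest depth of its operands, plus one if the operation is nonscalar. The \emph{depth} $D$ of the code is the largest depth of a returned value. It is at most the largest number of nonscalar operations in a run, so $D\le T$.

A code has \emph{accuracy $b$}, where $b$ is an integer, if
\begin{equation}\label{acc}
|y(x)-x^\alpha|\le2^{-b}x^\alpha
\end{equation}
for all floating-point numbers $x\in[1,4)$.

\section{Theoretical description of codes with magic constants}

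\subsection{Representation by fractional parts}

A \emph{system of size $K$} on a finite set $X\subset\mathbb R$ assigns to each $x\in X$ one of at most $2^K$ \emph{labels}, in an arbitrary way. For each label it specifies positive integers $\omega_1,\dots,\omega_K$ and real polynomials
\[
P_j(x,\theta_1,\dots,\theta_{j-1}),\qquad j=1,\dots,K .
\]
The \emph{weight} of a monomial $x^{\beta_0}\theta_1^{\beta_1}\cdots\theta_K^{\beta_K}$ is $\beta_0+\sum_j\beta_j\omega_j$. We require that all monomials of $P_j$ have weight at most $\omega_j$. At points with the given label we define recursively
\begin{equation}\label{theta}
\theta_j(x)=\bigl\{P_j(x,\theta_1(x),\dots,\theta_{j-1}(x))\bigr\},
\end{equation}
where $\{z\}=z-\lfloor z\rfloor$.

A \emph{generator} is a function on $X$ that equals a monomial at the points with one label and vanishes elsewhere. Let $V_\Delta$ be the real span of the generators of weight at most $\Delta$. There are at most $2^K(\Delta+1)^{K+1}$ of them, and
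\[
1\in V_0,\qquad V_\Delta\cdot V_{\Delta'}\subset V_{\Delta+\Delta'} .
\]
A \emph{$(K,d)$-function} is an element of $V_d$ for some system of size $K$. There is no restriction on the size of any coefficient.

\begin{Th}\label{th-rep}
Let a code of length $T$ and depth $D$ return finite values on the floating-point numbers in $[1,2)$. On this set it computes a $(K,2^D)$-function with $K=O(T\log p)$.
\end{Th}

\begin{proof}
We follow a run. For each operation we add $O(\log p)$ bits to the label and introduce $O(1)$ variables $\theta_j$. We show that, for a fixed label, each word of depth $i$ is a polynomial in $x$ and the $\theta_j$ whose monomials have weight at most $2^i$.

The label records the sign and the exponent field of every result. By (\ref{bits}) and the remark after it, the claim for a finite word is then the same whether it is read as a floating-point number or as a signed or unsigned integer. The claim holds for the input and the constants. The label also records the outcomes of branches and the amounts of shifts. An exceptional result (infinity, NaN, or an out-of-range conversion) is one of $O(1)$ constants, and the label records which one.

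In the remaining cases the exact result $z$ of the operation is a polynomial obeying the required bound $2^i$, because only a nonscalar product can increase the weight, and it at most doubles it. For any real constant $c$ we may introduce a variable $\theta_j$ with $P_j=cz$ and $\omega_j=2^i$. Then $\lfloor cz\rfloor=cz-\theta_j$ obeys the same bound. This handles shifts, division by a constant, high halves of products and the reduction $z-2^w\lfloor2^{-w}z\rfloor$. A rounded value of $z$ has the form
\[
2^g\bigl(\lfloor2^{-g}z\rfloor+\varepsilon\bigr),\qquad \varepsilon\in\{0,1\},
\]
with $p^{O(1)}$ possible values of $g$. We record $g$ and $\varepsilon$ and proceed in the same way. Finally, runs that use fewer than $K$ variables are padded with $P_j=0$, $\omega_j=1$.
\end{proof}

\subsection{Comparison of values on subintervals}

A polynomial of low degree cannot be extremely small on one interval and large on a nearby interval of the same length. For $(K,d)$-functions this is false in general, since a floor can vanish on a whole interval. We show that a version of it holds at a suitably chosen place and scale.

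Consider a system of size $\kappa$ on the set of integers $\Omega=\{0,1,\dots,N-1\}$. Let $B\ge2$, $E\ge1$ and $L\ge1$ be integers such that
\begin{equation}\label{param}
N=B^L,\qquad (4/3)^L>M:=2^\kappa(EL+1)^{\kappa+1},
\end{equation}
and put $H=MN^{EL+1}$. For nonempty $S\subset\Omega$, let $h(S,\Delta)\ge1$ be the dimension of the restriction of $V_\Delta$ to $S$, and let $\|g\|_S^2=\sum_{n\in S}g(n)^2$.

\begin{lem}\label{lem-det}
For nonempty $S\subset\Omega$ and $0\le\Delta\le EL$ there is a subspace $U\subset V_\Delta$ with $\dim U\ge\frac34h(S,\Delta)$ such that
\[
\|g\|_\Omega\le H^4\|g\|_S\qquad\text{for all } g\in U .
\]
\end{lem}

\begin{proof}
Let $A$ be the matrix whose columns are the generators of weight at most $\Delta$, evaluated on $S$. Its rank is $r=h(S,\Delta)$. Let $s_1\ge\dots\ge s_r>0$ be its nonzero singular values. There are at most $M$ generators, each bounded by $N^{EL}$ on $\Omega$. So the combination $g$ of generators with coefficient vector $c$ satisfies
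\begin{equation}\label{upper}
\|g\|_\Omega\le H|c|,
\end{equation}
where $|c|$ is the Euclidean norm. In particular $s_1\le H$.

We claim that $s_1\cdots s_r\ge1$. Order the columns label by label, and within each label lexicographically by $(\beta_\kappa,\dots,\beta_1,\beta_0)$. By (\ref{theta}), the polynomial
\[
n^{\beta_0}\prod_{j=1}^\kappa(\theta_j-P_j)^{\beta_j}
\]
takes integer values at the points with the given label. Since $P_j$ involves only $n,\theta_1,\dots,\theta_{j-1}$, this polynomial equals $n^{\beta_0}\prod_j\theta_j^{\beta_j}$ plus a real combination of earlier monomials. By the condition on $P_j$, none of these has larger weight. Hence each column of $A$ becomes an integer vector after adding a real combination of earlier columns.

Let $A'$ consist of the $r$ columns that are not in the span of earlier ones. Every column of $A$ is a combination of columns of $A'$ that come no later. Therefore $A'Q$ is an integer matrix for some unit upper triangular $Q$, and $\det(A'^{\mathsf T}A')$ is a positive integer. The number $(s_1\cdots s_r)^2$ is the sum of the principal $r\times r$ minors of $A^{\mathsf T}A$. These are nonnegative and one of them is $\det(A'^{\mathsf T}A')$. This proves the claim.

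Put $j=\lceil3r/4\rceil$. Then $1\le H^{j-1}s_j^{\,r-j+1}$ and $j-1<3(r-j+1)$, so $s_j\ge H^{-3}$. Let $U$ consist of the functions whose coefficient vectors $c$ lie in the span of the first $j$ right singular vectors. For them $\|g\|_S\ge H^{-3}|c|$. Thus $\dim U=j$, and (\ref{upper}) gives the inequality.
\end{proof}

\begin{Th}\label{th-rigid}
Assume (\ref{param}). There is an interval $S\subset\Omega$, whose size is a positive power of $B$, with the following property. If $S_0,\dots,S_{B-1}$ are its consecutive parts of equal size, then for every $F\in V_E$ and all $i,j$,
\begin{equation}\label{rigid}
\max_{S_i}|F|\ \ge\ H^{-8}\min_{S_j}|F| .
\end{equation}
\end{Th}

\begin{proof}
Start with $(S,\Delta)=(\Omega,EL)$. Whenever one of the $B$ parts $S_i$ of $S$ satisfies $h(S_i,\Delta-E)<\frac34h(S,\Delta)$, replace $(S,\Delta)$ by $(S_i,\Delta-E)$. The dimension is initially at most $M$ and always at least $1$. By (\ref{param}) the process stops after fewer than $L$ replacements. At that point $|S|\ge B$, $\Delta\ge E$, and, with $h=h(S,\Delta)$,
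\[
h(S_i,\Delta)\ge h(S_i,\Delta-E)\ge\tfrac34h\qquad\text{for all } i .
\]

Let $\nu=\max_{S_i}|F|$ and $\mu=\min_{S_j}|F|$. We may assume $\mu>0$. Lemma~\ref{lem-det}, applied to $(S_i,\Delta)$ and to $(S_j,\Delta-E)$, gives spaces $U\subset V_\Delta$ and $U'\subset V_{\Delta-E}$, each of dimension at least $\frac9{16}h$. The maps $g\mapsto g|_S$ on $U$ and $g'\mapsto(Fg')|_S$ on $U'$ are injective. Their images lie in the restriction of $V_\Delta$ to $S$, which has dimension $h$. Hence there are nonzero $g\in U$ and $g'\in U'$ with $g=Fg'$ on $S$. Then
\[
\mu\|g'\|_{S_j}\le\|g\|_{S_j}\le H^4\|g\|_{S_i}\le H^4\nu\|g'\|_{S_i}\le H^8\nu\|g'\|_{S_j},
\]
and $\|g'\|_{S_j}\ne0$.
\end{proof}

\section{Lower bound for the relative error}

Running a code at $m$ neighbouring arguments gives approximations of $m$ different radicals. Their products have weight only $O(m2^D)$, but span a space of dimension $k^m$. We find in this space a function that violates (\ref{rigid}) if the code is too accurate.

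\subsection{An auxiliary function}

Let $m\ge1$, $q=k^m$ and $\Lambda\ge4$. For distinct integers $u_1,\dots,u_m\in[\Lambda,2\Lambda)$ put
\[
g_i(z)=(1+z/u_i)^\alpha,\qquad g^\nu=\prod_{i=1}^m g_i^{\nu_i},\qquad \nu\in\{0,\dots,k-1\}^m ,
\]
with $g_i(0)=1$. These functions are holomorphic for $|z|<\Lambda$, and
\begin{equation}\label{gbound}
|g^\nu(z)|\le2^{|a|m}\qquad\text{for } |z|\le\Lambda/2 .
\end{equation}
We also set
\begin{equation}\label{defB}
Z=|a|mq,\qquad Y=4Z,\qquad B=Y^{6|a|m+2},\qquad \Gamma=C_1m^2q\log\Lambda ,
\end{equation}
where $C_1$ is a sufficiently large constant. Note that $Y\ge8$ and $\log B=O(m^2)$.

\begin{lem}\label{lem-aux}
Let $B\le\sigma\le\Lambda/(32\Gamma)$ and $I_j=[j\sigma/B,(j+1)\sigma/B)$. There are a function $F=\sum_\nu c_\nu g^\nu$ with integer coefficients and an index $0\le j<B$ such that, with $\mu=\inf_{I_j}|F|$,
\begin{equation}\label{aux}
\sum_\nu|c_\nu|\le2^{\Gamma-(|a|+k)m},\qquad \mu\ge2^{-\Gamma-1},\qquad \sup_{I_0}|F|\le2^{2-q}\mu .
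\end{equation}
\end{lem}

\begin{proof}
\emph{Choice of coefficients.} For integers $t$ and $l\ge0$ the number $k^{2l}\binom{t/k}{l}$ is an integer. Indeed, the binomial coefficient is integral at primes not dividing $k$, its denominator divides $k^l\,l!$, and any prime occurs in $l!$ at most $l$ times. Put $A=k^2u_1\cdots u_m$, so that $\log A=O(m\log\Lambda)$. Then $g^\nu(Az)$ has integer Taylor coefficients. By (\ref{gbound}) and Cauchy's estimate, the $l$-th of them has modulus at most $2^{|a|m}A^l$.

Siegel's lemma \cite[Lemma 2.9.1]{BG} says that $J<q$ homogeneous linear equations in $q$ unknowns, with integer coefficients of modulus at most $X\ge1$, have a nonzero integer solution with entries of modulus at most $(qX)^{J/(q-J)}$. Take $J=\lfloor q/2\rfloor\ge q/3$. We obtain integers $c_\nu$, not all zero, such that $F$ vanishes at $0$ to order at least $J$ and $|c_\nu|\le q2^{|a|m}A^J$. This gives the first inequality in (\ref{aux}). It follows that $|F|\le2^\Gamma$ for $|z|\le\Lambda/2$.

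\emph{Number of zeros.} For each $m$-tuple $\zeta$ of $k$-th roots of unity let $F_\zeta=\sum_\nu c_\nu\zeta^\nu g^\nu$. Continuation around $-u_i$ multiplies $g_i$ by the primitive $k$-th root of unity $\exp(2\pi\sqrt{-1}\,a/k)$ and leaves the other radicals unchanged. So all the $F_\zeta$ are analytic continuations of one another. If one of them vanished identically, all would, and Fourier inversion in $\zeta$ would give $c_\nu g^\nu=0$ for every $\nu$. Hence $\prod_\zeta F_\zeta$ is not identically zero.

As a polynomial in $g_1,\dots,g_m$, this product is invariant under multiplying any $g_i$ by a $k$-th root of unity. It is therefore a polynomial in the $g_i^k=(1+z/u_i)^a$, of degree at most $q$ in each. Thus it is a rational function of $z$ with at most $|a|mq=Z$ zeros. All its factors are holomorphic for $|z|<\Lambda$. So $F$ has at most $Z$ zeros in this disc, counted with multiplicity.

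\emph{Factorization.} Write
\[
F(z)=z^{J'}\,W(z)\prod_{l=1}^{t}(z-z_l),\qquad J'\ge J,\quad J'+t\le Z,
\]
where $J'$ is the order of $F$ at $0$ and $z_1,\dots,z_t$ are its other zeros in $|z|<\Lambda/4$. On the circle $|z|=\Lambda/2$ all linear factors have modulus at least $1$. By the maximum principle, $|W|\le2^\Gamma$ inside this circle. The first nonzero Taylor coefficient of $F$ has modulus at least $A^{-J'}$, so
\[
|W(0)|\ge(A\Lambda)^{-Z}\ge2^{-\Gamma}.
\]
The function $v=\Gamma-\log|W|$ is harmonic and nonnegative for $|z|<\Lambda/4$, and $v(0)\le2\Gamma$. Put $\rho=4\sigma/\Lambda\le1/(8\Gamma)$. For $|z|\le\sigma$, Harnack's inequality gives $|v(z)-v(0)|\le\frac{2\rho}{1-\rho}v(0)\le8\rho\Gamma\le1$. In other words,
\begin{equation}\label{flat}
\tfrac12|W(0)|\le|W(z)|\le2|W(0)|\qquad\text{for } |z|\le\sigma .
\end{equation}

\emph{Choice of the interval.} Partition the real line into the intervals $[l\sigma/Y,(l+1)\sigma/Y)$. For each of the points $0,z_1,\dots,z_t$ discard the interval containing its real part and both neighbours. At most $3Z<Y$ intervals are discarded, so one inside $[0,\sigma)$ survives. Since $Y$ divides $B$, it contains some $I_j$.

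Every $z'\in I_j$ is at distance at least $\sigma/Y\ge1$ from $0,z_1,\dots,z_t$. With (\ref{flat}) this gives $\mu\ge2^{-\Gamma-1}$. For $z\in I_0$ we have $|z|\le(Y/B)|z'|$ and
\[
|z-z_l|\le|z'-z_l|+\sigma\le Y^2|z'-z_l| .
\]
Using (\ref{flat}) again, and $2Z\le6|a|mJ$, we get
\[
\frac{|F(z)|}{|F(z')|}\le4\,(Y/B)^JY^{2Z}\le4\,Y^{-J}\le2^{2-q}. \qedhere
\]
\end{proof}

\subsection{Bound on the number of correct bits}

\begin{Th}\label{th-lower}
Let $b\ge2$ and $K,d\ge1$ be integers. Suppose that a $(K,d)$-function $y$ satisfies (\ref{acc}) at all multiples of $2^{1-b}$ in $[1,2)$. Then
\[
b\le C\,d\,K^3\log^{13}b ,
\]
where $C$ depends only on $\alpha$.
\end{Th}

\begin{proof}
Put $\ell=\log b$ and suppose that $b>CdK^3\ell^{13}$, with $C$ large. In particular $K,d\le b$.

\emph{Parameters.} For an integer $1\le m\le\ell$ take $B$ from (\ref{defB}) and put
\[
\kappa=mK,\qquad E=kmd,\qquad L=\lceil C_2K\ell^2\rceil,\qquad N=B^L .
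\]
We have $\log M=O(K\ell(\ell+\log C_2))$, so (\ref{param}) holds for a large constant $C_2$, which we now fix. Uniformly in $m$,
\[
\log N=O(K\ell^4),\qquad 8\log H+4<C_3\,dK^2\ell^7
\]
with a constant $C_3\ge2$. Choose the least $m$ for which $q=k^m\ge C_3dK^2\ell^7$. Then $q=O(dK^2\ell^7)$. For large $C$ this gives $q\le b$, so indeed $1\le m\le\ell$, and
\begin{equation}\label{qbig}
q>8\log H+4 .
\end{equation}
Let $\Lambda$ be the power of two with $32Nb\le\Lambda<64Nb$. Then $\log\Lambda=O(K\ell^4)$ and $\Gamma=O(dK^3\ell^{13})$. For large $C$ we conclude that
\begin{equation}\label{room}
2\Gamma+q+2\le b,\qquad \log\Lambda\le b-1,\qquad N\le\Lambda/(32\Gamma).
\end{equation}

\emph{The $m$ runs.} For $n\in\Omega=\{0,\dots,N-1\}$ and $1\le i\le m$ let
\[
x_i(n)=1+(n+i)/\Lambda .
\]
These numbers are multiples of $2^{1-b}$ in $[1,2)$. Give $n$ the label formed by the labels of $x_1(n),\dots,x_m(n)$, and concatenate the $m$ lists of fractional parts. Substituting an affine function of $n$ for $x$ does not increase weights. So we obtain a system of size $\kappa$ on $\Omega$ in which each function $y(x_i(n))$ belongs to $V_d$.

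Let $S=\{n_0,\dots,n_0+\sigma-1\}$ be the interval given by Theorem~\ref{th-rigid}. Apply Lemma~\ref{lem-aux} with this $\sigma$ and with $u_i=\Lambda+n_0+i$. It yields $F$, $j$ and $\mu$. By (\ref{acc}), for $n\in S$,
\[
\tilde g_i(n):=(u_i/\Lambda)^{-\alpha}\,y(x_i(n))=g_i(n-n_0)\,(1+\delta_i(n)),\qquad |\delta_i(n)|\le2^{-b}.
\]
The function $\tilde F=\sum_\nu c_\nu\prod_i\tilde g_i^{\,\nu_i}$ belongs to $V_E$. We have $(1+2^{-b})^{km}-1\le2^{km-b}$. So (\ref{gbound}), (\ref{aux}) and (\ref{room}) give
\[
|\tilde F(n)-F(n-n_0)|\le2^{\Gamma-b}\le2^{-q-1}\mu\qquad\text{for } n\in S .
\]
Consequently $\max_{S_0}|\tilde F|\le5\cdot2^{-q}\mu$ and $\min_{S_j}|\tilde F|\ge\mu/2$. Now (\ref{rigid}) gives $H^{-8}\le10\cdot2^{-q}$, which contradicts (\ref{qbig}).
\end{proof}

The word length does not occur in Theorem~\ref{th-lower}. The theorem therefore also applies to exact real arithmetic with floors and arbitrary real constants. For the codes of Section~2 we combine it with Theorem~\ref{th-rep}.

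\begin{cor}\label{cor-lower}
If a code of length $T$ and depth $D$ has accuracy $b$, where $2\le b\le p$, then
\[
b=O\bigl(2^D\,T^3\log^{16}p\bigr).
\]
\end{cor}

\section{Minimization of the number of operations}

Throughout this section $p$ exceeds a suitable constant. Write $\alpha=i_1-i_2/k$ with integers $i_1,i_2\ge0$. Then $x^\alpha$ is obtained from $x$ and $x^{-1/k}$ by $O(1)$ multiplications, with a loss of $O(1)$ bits. So it is enough to approximate $x^{-1/k}$.

\subsection{Evaluation of a polynomial by squarings}

We evaluate a polynomial of degree $q=2^j$ by $j$ squarings and eight other operations. All its coefficients are stored in one magic constant. Reading a polynomial value from the middle digits of a product is an idea of Mansour, Schieber and Tiwari and of Bshouty, see \cite[Algorithm 3]{LZ}. There the powers of the argument come from a division. We take them from a binomial expansion, whose digits were used in a similar way by Shamir \cite{Shamir}.

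We need a standard rounding device. If $|v|\le2^{g+p-3}$ and $R=3\cdot2^{g+p-2}$, then the floating-point expression $(v+R)-R$ returns a multiple of $2^g$ nearest to $v$, barring overflow and underflow. The reason is that floating-point numbers near $v+R$ have spacing $2^g$, and the subtraction is exact.

\begin{lem}\label{lem-pack}
Let $q=2^j$ and $s$ be integers with $2\le q\le s$ and $12q^2s\le p$. Let $f(r)=\sum_{i=0}^qf_ir^i$ with $|f_i|\le1$. There is a sequence of $j+8$ floating-point additions, subtractions and multiplications which computes $f(r)$ with absolute error at most $3\cdot2^{-s}$ for every floating-point number $|r|\le1/4$.
\end{lem}

\begin{proof}
Put $\tau=qs+s+q$, $z=\tau+q+3\le4qs$ and $G=2^z$. Let $\gamma_i$ be $f_i/\binom qi$, truncated towards zero to a multiple of $2^{-s-q}$. The magic constants are
\[
R_1=3\cdot2^{p-s-2},\qquad R_2=\sum_{i=0}^q\gamma_iG^{-i},\qquad R_3=3\cdot2^{p+q+1},
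\]
and the code is
\begin{tabbing}
0000000\=122\=\kill
\>\textit{1.}\> $\rho=(r+R_1)-R_1$;\\
\>\textit{2.}\> $u=1+G*\rho$;\\
\>\textit{3.}\> $u=u*u$; \quad ($j$ times)\\
\>\textit{4.}\> $v=R_2*u$;\\
\>\textit{5.}\> \textbf{return} $v-((v+R_3)-R_3)$;
\end{tabbing}
Line \textit{1} gives a multiple $\rho$ of $2^{-s}$ with $|\rho|\le1/4$ and $|\rho-r|\le2^{-s-1}$. Since $|f'|\le2$ on $[-1/4,1/4]$, we have $|f(\rho)-f(r)|\le2^{-s}$.

Line \textit{2} defines an integer of modulus at most $G$. The constant $R_2$ and all exact results in lines \textit{2}--\textit{4} are multiples of $\eta=2^{-s-q-qz}$ of modulus at most $2G^q$. Such numbers are representable, because $2qz+s+q+1\le3qz\le p$. So these lines involve no rounding, and
\[
v=\sum_{l=-q}^qA_lG^l,\qquad A_l=\sum_{i-i'=l}\binom qi\rho^i\gamma_{i'} .
\]
Each $A_l$ is a multiple of $2^{-\tau}$ with $|A_l|\le2^q$. By the choice of the $\gamma_i$, we have $|A_0-f(\rho)|\le2^{-s}$.

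The terms with $l>0$ add up to a multiple of $G2^{-\tau}=2^{q+3}$. The terms with $l<0$ add up to a number $\varepsilon$ with $|\varepsilon|\le2^{q+1}/G\le2^{-s}$. Since $|A_0+\varepsilon|<2^{q+2}$, the rounding device with $g=q+3$ returns exactly the sum of the terms with $l>0$. Line \textit{5} therefore returns $A_0+\varepsilon$, which is a representable multiple of $\eta$. Adding the three errors gives the bound.
\end{proof}

\subsection{Zeroth approximation and corrections}

Let $y=x^{-1/k}(1+\delta)$ with $|\delta|\le2^{-k-3}$. The residual $r_*=1-xy^k$ satisfies $|r_*|\le2^k|\delta|\le1/8$, and
\begin{equation}\label{series}
x^{-1/k}=y\,(1-r_*)^{-1/k}=y\sum_{i\ge0}f_ir_*^i,\qquad 0<f_i\le1 .
\end{equation}
Multiplying $x$ by $y$ successively $k$ times and subtracting from $1$, we get $r=r_*+O(2^{-p})$. In particular $|r|\le1/4$. We use two kinds of correction.

The \emph{Newton-Raphson correction} replaces $y$ by $y(1+r/k)$, with $1/k$ stored as a constant. It costs $O(1)$ operations and leaves a relative error of at most
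\begin{equation}\label{newton}
2^{c_0}(\delta^2+2^{-p}),
\end{equation}
where $c_0\ge2$ is a sufficiently large integer constant.

The \emph{packed correction} replaces $y$ by $y\varphi$, where $\varphi$ is the value of $\sum_{i\le q}f_ir^i$ computed by Lemma~\ref{lem-pack}. It costs $\log q+O(1)$ operations. The omitted tail of (\ref{series}) is at most $|r_*|^q$, and replacing $r_*$ by $r$ contributes $O(2^{-p})$. So if $|r_*|^q\le2^{-s}$, the new relative error is at most
\begin{equation}\label{packed}
2^{c_0-s}.
\end{equation}

Put $c_1=c_0+2k$ and $c_2=12c_1$. We say that an approximation has \emph{level} $n\ge1$ if $|\delta|\le2^{-n-c_1}$ for all inputs. A zeroth approximation of level $1$ on $[1,4)$ is obtained in $O(1)$ operations by evaluating a fixed polynomial.

\begin{lem}\label{lem-levels}
For integers $1\le n\le n'\le p-2c_1$ with $n'\ge4$, level $n'$ can be reached from level $n$ by $\log(n'/n)+O(\log\log n')$ floating-point additions, subtractions and multiplications.
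\end{lem}

\begin{proof}
By (\ref{newton}), a Newton-Raphson correction leads from level $n$ to level $\min(2n,\,p-2c_1)$.

A packed correction leads from level $n$ to level $qn$ whenever $q\ge2$ is a power of two and $c_2q^3n\le p$. To see this, take $s=q(n+c_0+k)\le c_1qn$. Then Lemma~\ref{lem-pack} applies, $|r_*|^q\le2^{-s}$, and the error (\ref{packed}) is at most $2^{-qn-c_1}$.

We use corrections of decreasing order, as in the division circuits of Reif and Tate \cite{RT}. Let $t=n'/(8c_2n)$, where $n$ is the current level. While $t\ge2$, make a packed correction with the largest power of two $q$ such that $c_2q^3n\le n'$. Then $q>t^{1/3}$, so $t$ is replaced by a number smaller than $t^{2/3}$. Hence there are $O(\log\log n')$ packed corrections. The level never exceeds $n'$ during this phase, so the numbers $\log q$ add up to at most the logarithm of the initial ratio $n'/n$. Once $t<2$, a bounded number of Newton-Raphson corrections reaches level $n'$.
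\end{proof}

\subsection{Optimal length}

\begin{Th}\label{th-main}
Let $\alpha\in\mathbb Q\setminus\mathbb Z$ be fixed. There is a constant $c$ such that, for $4\le b\le p-c$, the least length $T(b)$ of a code of Section~2 with accuracy $b$ satisfies
\[
\log b-19\log\log p-O(1)\ \le\ T(b)\ \le\ \log b+O(\log\log b).
\]
In particular $T(p-c)=\log p+O(\log\log p)$. The upper bound is attained without branches or tables. For $\alpha=-1/2$ it is attained on all positive normal inputs, using only the operations of \textit{InvSqrt} and floating-point addition.
\end{Th}

\begin{proof}
For the lower bound we may assume $T\le\log b$. Corollary~\ref{cor-lower} and $D\le T$ give
\[
\log b\le T+3\log T+16\log\log p+O(1)\le T+19\log\log p+O(1).
\]
For the upper bound apply Lemma~\ref{lem-levels} with $n=1$ and $n'=b+O(1)$, and then form $x^\alpha$.

For $\alpha=-1/2$ and an arbitrary positive normal $x$, start instead with lines \textit{3} and \textit{4} of \textit{InvSqrt}, taking $R=3\cdot2^{p-2}\cdot\mathrm{bias}$. By (\ref{bits}), the resulting $y$ satisfies
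\[
0\le(e_y+m_y)+\tfrac12(e_x+m_x)\le2^{-p}.
\]
Since $0\le\log(1+m)-m<0.087$ on $[0,1]$, its relative error is below $0.1$. Line \textit{5} changes $\delta$ into $-\frac12\delta^2(3+\delta)+O(2^{-p})$, so $O(1)$ repetitions give level $1$. In the later corrections $y$ and $xy$ are close to $x^{-1/2}$ and $x^{1/2}$, hence normal. The bounds on all other intermediate values do not depend on $x$. So the error estimates remain valid.
\end{proof}

\begin{Th}\label{th-trade}
Let $\alpha$ and $b$ be as in Theorem~\ref{th-main}, and let $0\le D\le\log b$ be an integer. Let $T(b,D)$ be the least length of a code with accuracy $b$ and depth at most $D$. There is a constant $C$ such that
\[
\frac{(b/2^D)^{1/3}}{C\log^6p}\ \le\ T(b,D)\ \le\ \frac{b}{2^D}\,\log^Cb .
\]
The same bounds hold if $D$ limits the number of nonscalar operations in a run.
\end{Th}

\begin{proof}
In both versions the lower bound follows from Corollary~\ref{cor-lower}. It remains to give a code with at most $D$ nonscalar operations.

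For $p'\le p$, shift-and-add multiplication of the leading $p'$ bits of two significands gives a floating-point product with relative error $O(2^{-p'})$. It takes $O(p')$ additions, subtractions, shifts and comparisons, with the partial sums held in $O(1)$ words. With such products a Newton-Raphson correction satisfies (\ref{newton}) with $p'$ in place of $p$, provided $c_0$ was taken large enough. Evaluate the zeroth approximation in this way with a constant $p'$. Then double the level repeatedly, using $p'=n+2c_1$ to reach level $n$. The costs form a geometric series. So any level $n\le p-2c_1$ is reached in $O(n)$ operations, none of them nonscalar.

Let $C'$ be a large constant. If $D\le C'\log\log b$, perform the whole computation in this way. This takes $O(b)=O(2^{-D}b\log^{C'}b)$ operations. Otherwise, reach the level $n=\lceil2^{-D}b\log^{C'}b\rceil\le b$ in this way, continue with Lemma~\ref{lem-levels}, and form $x^\alpha$. The number of operations after level $n$ is at most
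\[
\log(b/n)+O(\log\log b)\le D-C'\log\log b+O(\log\log b)\le D .
\]
The total length is $O(n+\log b)$.
\end{proof}

\section{Conclusions}

Without division by variables and bitwise logic, the inverse square root to nearly full precision $p$ costs $\log_2p+O(\log\log p)$ operations. The same holds on $[1,4)$ for every fixed non-integer rational power. Magic constants turn out to be useful in the corrections as well as in the zeroth approximation: they reduce the asymptotic price of a doubling of accuracy from four operations to one. No choice of constants does asymptotically better. Even $p^{o(1)}$ shifts, roundings, scalar multiplications and branches cannot reduce the multiplicative depth below $(1-o(1))\log_2p$.

Several questions remain open. The exponent of $b/2^D$ in Theorem~\ref{th-trade} is located only between $1/3$ and $1$, and the second-order term in Theorem~\ref{th-main} is not determined. The constructions of Section~5 also work for the reciprocal $1/x$, but our lower bound does not, because Lemma~\ref{lem-aux} needs branch points. We do not know whether the leading constant for $1/x$ is also $1$.

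\end{document}
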